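# Embedding Information Without a Key: The Capacity of Window-Preserving Implicit Communication in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent following a stochastic policy can send a message to an observer of its states while keeping its action distribution unchanged for every message. The scheme of Chen and Gündüz does this with common randomness. This paper asks what that randomness is needed for. We consider a known finite Markov decision process (MDP) with an irreducible reference chain, in which actions affect transitions and the agent may randomize privately. For every message, every $L$ consecutive steps of an $n$-step trajectory must have exactly the reference law. At every rate of common randomness, including zero, we determine the largest payload at a fixed error probability to within $O(n/\sqrt L)$. It is obtained by iterating the information bottleneck function of the MDP, and it is attained by a code that uses old states as its key. If $L=o(n)$, common randomness does not increase the capacity. If $L=\alpha n$ with $\alpha<1$, the keyless capacity is explicit and positive. In memoryless environments, the same formula gives the capacity when any $\alpha n$ steps may be inspected and preservation is required up to vanishing total variation.

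## 1 Introduction

A stochastic policy fixes the probabilities of an agent's actions and leaves their realizations free. Chen and Gündüz (2026) use this freedom for *distribution-preserving implicit communication* (DPIC). An agent in an MDP sends a message to an observer who sees only the states, and its action must follow a reference policy $\pi$ in each state, whatever the message. Their scheme, PRAM, meets this requirement and is reliable for a fixed message set. It consumes a fresh shared uniform variable at every step. They motivate this resource by noting that, given the current state, a single action is independent of the message.

That independence still allows a message to be carried by correlations between steps. Suppose that actions are fair bits and the next state equals the action. The agent can draw $a_1,a_2$ privately and then play $a_t=a_{t-2}\oplus m_{t-2}$. For every message, each action is uniform given the current state, yet the observer reads $n-2$ bits without a key. On the other hand, if the *whole trajectory* has the same law for every message, a keyless observer learns nothing.

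This suggests a question: *if every $L$ consecutive steps must be distributed exactly as under $\pi$, how much can be sent, and how much does common randomness help?* The case $L=1$ is the original DPIC requirement, and it already preserves the expected reward at every step. A larger $L$ also satisfies an auditor who reviews an excerpt of the agent's log.

In a noisy MDP, this auditor has an advantage, since the log contains actions that the observer never sees. The observer's own advantage is that it remembers states outside the excerpt. We show that these states can serve as a key, and we determine how fast that key accumulates.

Consider a finite MDP with an irreducible reference chain whose actions affect transitions. Let $h$ be the entropy rate of the states, $R_0$ the rate of common randomness, and $\varphi$ the information bottleneck function in (2) below. The optimal payload, in nats, is

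$$
\sum_{t=1}^n\varphi\big(\kappa_{\lfloor (t-1)/L\rfloor}\big)+O\big(n/\sqrt L\big),\qquad \kappa_0=R_0,\quad \kappa_{j+1}=\kappa_j+R_0+h-\varphi(\kappa_j).
$$

Under these assumptions, the paper makes four contributions. **(i)** We construct a code that preserves all windows exactly and attains this sum to within $O(\sqrt n)$. **(ii)** We prove a matching converse for all feedback codes. **(iii)** We deduce that the original DPIC requirement can be met at full capacity with private randomness alone. **(iv)** For memoryless environments and vanishing total variation, we show that an auditor gains nothing by inspecting nonconsecutive steps.

## 2 Related Work

**Implicit communication and watermarking.** Wu et al. (2025) study communication through MDP actions under a reward constraint averaged over messages. Chen and Gündüz (2026) introduce the per-message constraint. PRAM in fact preserves the entire trajectory law, so it belongs to our case $L=n$, with unlimited common randomness. Wang and Moulin (2008), Gilani et al. (2026) and Guo et al. (2026) also use shared keys for distribution-preserving embedding. The keyless systems of Ryabko and Ryabko (2011) preserve the source law on average over a uniform message. Seeding a watermark with earlier high-entropy output appears in Christ et al. (2024), together with a secret key.

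**Wiretap channels.** Ozarow and Wyner (1984) consider an eavesdropper who reads any fraction $\alpha$ of the inputs to a noiseless channel. For a noisy memoryless channel from $X$ to $Y$ without feedback, Goldfeld et al. (2016) prove that the secrecy capacity is $\max[I(V;Y)-\alpha I(V;X)]$ over Markov chains $V-X-Y$. Requiring the eavesdropper's view to follow a prescribed law is the stealth criterion of Hou and Kramer (2014).

Generating a key from fed-back outputs is due to Ahlswede and Cai (2006); see also Ardestanizadeh et al. (2009). Obtaining secrecy from public data that an adversary reads only in part goes back to Maurer (1992). To our knowledge, the capacity with output feedback, stealth and an adversarially chosen window or subset has not been determined before, even for memoryless channels.

**Proof techniques.** The bottleneck function is due to Witsenhausen and Wyner (1975) and Tishby et al. (1999). Our lower bound uses the second-moment argument behind soft covering and leftover hashing (Wyner, 1975; Impagliazzo et al., 1989). The converse starts from the bound of Verdú and Han (1994). The union bound over subsets follows the strategy of Goldfeld et al. (2016). The new elements are the recursion above, a sequential code that is exact on all overlapping windows, and a weighting of windows that proves optimality.

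**Notations.** We write $s^t=(s_1,\dots,s_t)$ and $x^+=\max(x,0)$. Logarithms are natural unless bits are specified. The letter $c$ denotes constants that depend only on the MDP, the policy and the key distribution, and that may change between lines.

## 3 Problem Statement

### 3.1 System Model

The MDP has finite state and action sets $\mathcal S,\mathcal A$, a known kernel $T$, and an initial law $\nu$. The reference policy $\pi$ is stationary. The agent uses only actions in the support of $\pi_s=\pi(\cdot|s)$, as exact preservation requires in any case. Put $Q(s'|s)=\sum_a\pi(a|s)T(s'|s,a)$.

**Assumption 1.** The kernel $Q$ is irreducible.

Let $\mu$ be its stationary law, and let $(S,A,S')\sim\mu(s)\pi(a|s)T(s'|s,a)$. Define

$$
C=I(A;S'|S),\qquad h=H(S'|S),\qquad \bar H=H(\bar A|S),
$$

where $\bar A=T(\cdot|S,A)$. Thus $\bar H$ is the entropy of the policy after merging actions with identical effects.

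**Assumption 2.** $C>0$.

Both assumptions hold in the setting of the reliability theorem of Chen and Gündüz (2026).

### 3.2 Problem Formulation

The message $m$ is uniform on $M$ values and independent of $s_1$. At time $t$, both parties receive a key symbol $u_t\sim P_u$ from a finite alphabet, independent of the message and the past. Its entropy is $R_0$, and the *keyless* case is $R_0=0$. The agent chooses $a_t$ using $(m,u^t,s^t,a^{t-1})$ and private randomness. Allowing private randomness is our one addition to the original encoder; an agent needs it anyway to run $\pi$ without a key. The observer decodes from $(u^n,s^{n+1})$.

Fix $1\le L\le n$. At time $t$, write $x=(t-L)^+$ and define the *context*

$$
w_t=(s_{x+1},a_{x+1},\dots,s_{t-1},a_{t-1},s_t).
$$

A code is **$L$-preserving** if

$$
P(a_t=a\mid w_t,m)=\pi(a|s_t)\quad\text{almost surely, for all }t,m,a. \tag{1}
$$

Equivalently, for each message, every stretch of at most $L$ steps, including its final state, has the same law as under $\pi$. Indeed, (1) gives $s_t\sim\nu Q^{t-1}$ by induction, and the chain rule then gives the law of the stretch. The reverse implication is immediate.

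Let $M^*(n,L,\varepsilon)$ be the largest $M$ for which some $L$-preserving code has error probability at most $\varepsilon$. For a sequence $L=L_n$, the *capacity* is the supremum of rates $\liminf n^{-1}\log M$ attainable with vanishing error. Discarding the worse half of the messages keeps (1), so a maximal-error criterion gives the same capacity.

## 4 Window-Preserving Implicit Communication

### 4.1 Coding Scheme

Define the bottleneck function

$$
\varphi(\kappa)=\max\{I(V;S'|S):\ I(V;A|S)\le\kappa\}, \tag{2}
$$

where $V$ is finite and $V-(S,A)-S'$ is a Markov chain. Set

$$
\kappa_0=R_0,\qquad \kappa_{j+1}=\kappa_j+R_0+h-\varphi(\kappa_j), \tag{3}
$$

$$
\kappa(t)=\kappa_{\lfloor(t-1)/L\rfloor},\qquad \Phi(n,L)=\sum_{t=1}^n\varphi(\kappa(t)).
$$

The recursion has a simple interpretation. A step that conveys $\varphi(\kappa)$ nats ties up $\kappa$ nats of secret randomness while it remains in the window. When it leaves, those nats are released, and its unused state entropy $h-\varphi(\kappa)$ becomes secret as well. The key supplies a further $R_0$.

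The code has an integer delay $d\ge1$ and a threshold $\gamma>0$. Put $k_t=0$ for $t\le d$ and $k_t=\kappa(t-d)$ otherwise. At time $t$, use an optimizer of (2) at $\min(k_t,\bar H)$. We fix one optimizer for each value of this argument, taking $V$ constant at zero. Denote its conditional laws by $P_t(v|s)$, $P_t(a|s,v)$ and $T_t(s'|s,v)$.

Let $y_t=(u^t,s^t)$ be the history known to both parties. Draw a table with independent entries $F_t(m,y_t)\sim P_t(\cdot|s_t)$, and set $v_t=F_t(m,y_t)$. The table is then fixed and public. It is a codebook, and (1) will not be averaged over it.

The agent tracks its *reserve*

$$
Z_t=-\sum_{i\le t}\log P_u(u_i)-\sum_{i\le x}\log T_i(s_{i+1}|s_i,v_i)-\sum_{x<i<t}\log\frac{P_i(a_i|s_i,v_i)}{\pi(a_i|s_i)}, \tag{4}
$$

which measures how hard $y_t$ is to guess from $(m,w_t)$. The agent may permanently *retire* from embedding. At time $t$ it acts as follows.

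1. If it has retired or $k_t=0$, it samples from $\pi_{s_t}$.
2. Otherwise, if $Z_t<\gamma$, it retires and samples from $\pi_{s_t}$.
3. Otherwise, it draws a proposal $\tilde a\sim P_t(\cdot|s_t,v_t)$. Let $\bar p$ be the law of $\tilde a$, for the fixed table, given $m$, $w_t$ and the event that this step is reached. The agent plays $\tilde a$ with probability $\min\{1,\pi(\tilde a|s_t)/\bar p(\tilde a)\}$. If it rejects $\tilde a$, it retires and samples from the normalization of $(\pi_{s_t}-\bar p)^+$.

The law $\bar p$ is determined by the table and the rules at earlier times, so the definition is not circular. The observer outputs a maximizer of

$$
\Lambda(m')=\sum_{t=1}^n\log\frac{T_t(s_{t+1}|s_t,F_t(m',y_t))}{Q(s_{t+1}|s_t)}.
$$

We call this code *history-seeded randomness modulation* (HRAM).

**Theorem 1 (Window Preservation).** *For every table and every choice of $d$ and $\gamma$, HRAM is $L$-preserving.*

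*Proof.* See Appendix A.1. ∎

### 4.2 Reliability and Optimality Analysis

With a delay of order $\sqrt n$, the agent rarely retires. The resulting payload is nearly optimal among all codes.

**Theorem 2 (Optimal Payload).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$, depending only on $\varepsilon,T,\pi,P_u$, such that for all $1\le L\le n$,*

$$
\Phi(n,L)-c_\varepsilon\sqrt n\ \le\ \log M^*(n,L,\varepsilon)\ \le\ \Phi(n,L)+c_\varepsilon\frac{n}{\sqrt L}.
$$

*The lower bound is attained by HRAM.*

*Proof.* See Appendix A.2. ∎

**Corollary 1 (Capacity).** *Under Assumptions 1 and 2, the following hold.*

*(i) If $L=o(n)$, the capacity is $C$ for every $R_0\ge0$.*

*(ii) If $L=\lceil\alpha n\rceil$ with $0<\alpha\le1$, and $N=\lfloor1/\alpha\rfloor$, the capacity is*

$$
C(\alpha)=\alpha\sum_{j=0}^{N-1}\varphi(\kappa_j)+(1-N\alpha)\varphi(\kappa_N).
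$$

*At any larger rate, the error probability tends to one.*

*(iii) If $R_0=0$ and $0<\alpha<1$, then*

$$
0<(1-\alpha)\varphi(h)\le C(\alpha)\le(1-\alpha)C.
$$

*The lower bound is attained when $\alpha\ge1/2$. The upper bound is attained if and only if $h\ge\bar H$.*

*Proof.* See Appendix A.3. ∎

Part (i) shows that the original DPIC requirement does not call for common randomness. In part (iii), the first window is necessarily lost, since it is independent of the message. There is no further loss of rate exactly when the states have at least as much entropy as the merged actions.

We next allow the auditor to choose arbitrary steps. Call the environment *memoryless* if $T(\cdot|s,a)$ and $\pi(\cdot|s)$ do not depend on $s$. For $\mathcal T\subseteq\{1,\dots,n\}$, let $\Delta(m,\mathcal T)$ be the total variation distance between the law of $(a_t,s_{t+1})_{t\in\mathcal T}$ given $m$ and its reference law.

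**Theorem 3 (Arbitrary Inspection Times).** *Consider a memoryless environment satisfying Assumptions 1 and 2, and let $0<\alpha\le1$. If (1) is replaced by*

$$
\max_m\ \max_{|\mathcal T|\le\lceil\alpha n\rceil}\Delta(m,\mathcal T)\to0,
$$

*the capacity is again $C(\alpha)$.*

*Proof.* See Appendix A.4. ∎

Theorem 3 gives the stealth capacity of a noisy type II wiretap channel with output feedback, when the eavesdropper sees both input and output at positions chosen in advance.

## 5 Examples

**A slippery environment.** Let $\pi$ be uniform on $\{1,\dots,q\}$, and let $R_0=0$. The next state equals the action with probability $\eta\in(0,1)$, and is $0$ otherwise. Then $I(V;S'|S)=\eta I(V;A|S)$, so $\varphi(\kappa)=\eta\min(\kappa,\log q)$. Solving (3) gives

$$
\varphi(\kappa_j)=\min\big\{C,\ h[1-(1-\eta)^j]\big\}.
$$

For $q=256$ and $\eta=1/2$, we have $C=4$, $h=5$ and $\bar H=8$ bits. Successive windows carry $0,\ 2.5,\ 3.75,\ 4,\ 4,\dots$ bits per step. Table 1 compares the capacity with the secrecy capacity without feedback of Goldfeld et al. (2016), which here is $(\eta-\alpha)^+\log q$.

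*Table 1: Keyless rates in bits per step, computed from the formulas.*

| Inspected fraction $\alpha$ | 1/8 | 1/4 | 1/3 | 1/2 | 3/4 |
|---|---|---|---|---|---|
| Without feedback | 3.00 | 2.00 | 1.33 | 0 | 0 |
| $C(\alpha)$ | 3.28 | 2.56 | 2.08 | 1.25 | 0.63 |
| $(1-\alpha)C$ | 3.50 | 3.00 | 2.67 | 2.00 | 1.00 |

**Effect of exogenous noise.** Append three fresh fair bits to each state. This leaves $C$ and $\varphi$ unchanged and raises $h$ to $\bar H$. By Corollary 1, the capacity rises to the last row of Table 1. Noise that the agent cannot influence can therefore increase what it can send.

**Short windows.** For bounded $L$, the upper remainder in Theorem 2 cannot be replaced by $o(n)$. Let the next state equal a binary action with $\pi(1)=1/4$, and take $L=1$. With probability $1/4$, run the code from the introduction. Otherwise, draw the actions from the stationary Markov chain with pair probabilities $(8,2,2,0)/12$ on $00,01,10,11$. The mixture has pair probabilities $(9,3,3,1)/16$, so it is $1$-preserving. It sends $n-2$ bits with error at most $3/4$, although $C$ is less than one bit.

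## 6 Conclusion

For finite MDPs under Assumptions 1 and 2, the value of common randomness in DPIC depends on the length of the windows that must be preserved. It adds no capacity when that length is sublinear. For linear windows, recursion (3) gives the capacity at every key rate.

These results are information-theoretic. HRAM uses an exponentially large table, and we give no efficient way to compute $\bar p$ or to decode. A keyless mark can also be read by anyone who sees the whole trajectory, and produced by anyone who knows the code, so it does not provide authentication. Efficient codes attaining $C(\alpha)$ remain to be found.

# Appendix

## A Technical Proofs

### A.1 Proof of Theorem 1

Fix the table, $m$ and $w_t$. Given that Step 3 is not reached, the action has law $\pi_{s_t}$. Given that it is reached, the rejection probability is

$$
\sum_a(\bar p(a)-\pi(a|s_t))^+=\sum_a(\pi(a|s_t)-\bar p(a))^+.
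$$

The action therefore has law $\min(\bar p,\pi_{s_t})+(\pi_{s_t}-\bar p)^+=\pi_{s_t}$. Averaging the two cases gives (1). ∎

### A.2 Proof of Theorem 2

We begin with two lemmas. For a law $p$ on actions, write $pT_s=\sum_ap(a)T(\cdot|s,a)$, and put $Q_s=Q(\cdot|s)$.

**Lemma 1.**

*(a) The maximum in (2) is attained. The function $\varphi$ is concave and nondecreasing, with $0\le\varphi(\kappa)\le\min(\kappa,C)$. In particular, its right derivative lies in $[0,1]$.*

*(b) $\varphi(\kappa)=C$ if and only if $\kappa\ge\bar H$.*

*(c) The sequence $\kappa_j$ is nondecreasing, and $\kappa_{j_0}\ge\bar H$ for some finite $j_0$.*

*(d) Let $\lambda$ be the right derivative of $\varphi$ at $\kappa$. There is a function $f$ with $\mathbb Ef(S,A)=\varphi(\kappa)-\lambda\kappa$ such that, for every $s$ and every law $p$ on the support of $\pi_s$,*

$$
D(pT_s\|Q_s)-\lambda D(p\|\pi_s)\le\sum_ap(a)f(s,a). \tag{5}
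$$

*Proof.* (a) Choosing $V$ amounts to writing each $\pi_s$ as a mixture of laws $p$. The quantities $I(V;A|S)$ and $I(V;S'|S)$ are the corresponding averages of $D(p\|\pi_s)$ and $D(pT_s\|Q_s)$. The set of attainable pairs is convex, and it is compact by Carathéodory's theorem. The bounds follow from data processing.

(b) We have $C-I(V;S'|S)=I(A;S'|S,V)$. This vanishes exactly when $\bar A$ is a function of $(S,V)$, which forces $I(V;A|S)\ge\bar H$. The choice $V=\bar A$ gives equality.

(c) The increments are at least $R_0+h-C\ge0$. If this number is positive, we are done. Otherwise $R_0=0$ and $H(S'|S,A)=0$, so $\bar H=h=\kappa_1$.

(d) Let $\psi_s$ be the upper concave envelope, in $p$, of the left side of (5). Since $\pi_s$ is in the relative interior of its simplex, some affine function $\sum_ap(a)f(s,a)$ majorizes $\psi_s$ and equals it at $\pi_s$. Hence

$$
\mathbb Ef=\sum_s\mu(s)\psi_s(\pi_s)=\max_V\,[I(V;S'|S)-\lambda I(V;A|S)]=\max_{\kappa'\ge0}\,[\varphi(\kappa')-\lambda\kappa'].
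$$

By concavity, the last maximum is attained at $\kappa$. ∎

**Lemma 2.** *Suppose that, given the past, $(e_t,s_{t+1})$ is drawn from a fixed finite kernel depending only on $s_t$, with state marginal $Q$. Let $g_t=g(s_t,e_t,s_{t+1})$ have stationary mean $\bar g$. There is a constant $c_g$ such that, for every initial law and every $\ell\ge1$,*

$$
\mathbb E\max_{k\le\ell}\Big|\sum_{t\le k}(g_t-\bar g)\Big|\le c_g\sqrt\ell.
$$

*Proof.* By irreducibility, the Poisson equation $b(s)-(Qb)(s)=\mathbb E[g_t|s_t=s]-\bar g$ has a solution. Then $g_t-\bar g+b(s_{t+1})-b(s_t)$ is a bounded martingale difference. Apply Doob's $L^2$ inequality and telescope. ∎

Both directions of the proof use the balance identity

$$
\sum_{t\le\tau-L}\varphi(\kappa(t))+\sum_{(\tau-L)^+<t\le\tau}\kappa(t)=\tau R_0+(\tau-L)^+h. \tag{6}
$$

For $\tau\le L$ it follows from $\kappa_0=R_0$. For $\tau>L$, both sides have increment $R_0+h$ by (3).

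**Proof of the lower bound.** Fix $m$. Let the *free process* be the one in which the agent always plays its proposal from $P_t(\cdot|s_t,v_t)$. Couple it with HRAM so that the two agree until retirement.

The layer $F_t$ is independent of the history before $a_t$. After averaging over the table, the free process therefore draws $v_t\sim P_t(\cdot|s_t)$ afresh, and its state kernel is $Q$. By Lemma 1(c), the laws $P_t$ are constant on each of at most $j_0+2$ intervals, and they come from a fixed finite family. Lemma 2 applies on each interval.

*Step 1: The reserve is rarely low.* Let $\bar Z_t$ be obtained from (4) by replacing each term with its stationary mean. The difference $Z_t-\bar Z_t$ is a signed sum of four centered prefix sums. In the free process, therefore,

$$
\mathbb E\max_t|Z_t-\bar Z_t|\le c\sqrt n.
$$

The $i$th term in the second sum of (4), with its sign, has mean $h-\varphi(k_i)$. The logarithm in the third sum has mean at most $k_i$. For $t>d$, identity (6) at $\tau=t-d$ gives

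$$
\begin{aligned}
\bar Z_t&\ge tR_0+\sum_{i\le x}(h-\varphi(k_i))-\sum_{x<i\le t}k_i\\
&=dR_0+\big[(t-L)^+-(t-d-L)^+\big]h.
\end{aligned}\tag{7}
$$

Put $c_0=R_0$ if $R_0>0$, and $c_0=h>0$ otherwise. When $R_0=0$, the condition $k_t>0$ implies $t>d+L$. In both cases, $\bar Z_t\ge c_0d$ whenever $k_t>0$. If $c_0d>\gamma$, Markov's inequality bounds the probability of retiring because of a low reserve by $c\sqrt n/(c_0d-\gamma)$.

*Step 2: Proposals are rarely rejected.* Fix $t$. For a fixed table, let $\theta(y,w)$ be the probability that $y_t=y$, $w_t=w$ and the agent makes a proposal at time $t$. It depends only on $F_1,\dots,F_{t-1}$. Put

$$
\theta(w)=\sum_y\theta(y,w),\qquad \rho(w)=\prod_{x<i<t}\pi(a_i|s_i)T(s_{i+1}|s_i,a_i).
$$

Then $\sum_w\theta(w)\le1$ and $\sum_w\rho(w)=|\mathcal S|$.

Summing over $a_1,\dots,a_x$, the free process gives a consistent pair $(y,w)$ probability $\nu(s_1)e^{-Z_t}\rho(w)$. HRAM makes a proposal only if it has followed the free process and $Z_t\ge\gamma$. Hence

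$$
\theta(y,w)\le e^{-\gamma}\rho(w).
$$

The probability of a rejection at time $t$ is

$$
\frac12\sum_{w,a}\Big|\sum_y\theta(y,w)\big[P_t(a|s_t,F_t(m,y))-\pi(a|s_t)\big]\Big|.
$$

Given the earlier layers, the brackets for different $y$ are independent, centered and bounded by one. By the variance bound and the Cauchy–Schwarz inequality, the expected rejection probability is at most

$$
|\mathcal A|\sum_w\Big(\sum_y\theta(y,w)^2\Big)^{1/2}
\le|\mathcal A|e^{-\gamma/2}\sum_w\sqrt{\rho(w)\theta(w)}
\le|\mathcal A|\sqrt{|\mathcal S|}\,e^{-\gamma/2}.
$$

Averaged over the table, the probability of ever retiring is thus at most

$$
\delta=\frac{c\sqrt n}{c_0d-\gamma}+cne^{-\gamma/2}. \tag{8}
$$

*Step 3: Decoding.* In the free process, Lemma 2 gives $\mathbb E|\Lambda(m)-\sum_t\varphi(k_t)|\le c\sqrt n$. Also $\sum_t\varphi(k_t)\ge\Phi-dC$, where $\Phi=\Phi(n,L)$.

The encoder for $m$ reads only the entries $F_t(m,\cdot)$. For $m'\ne m$, the entries $F_t(m',\cdot)$ are therefore independent of the actual trajectory and key. Since $\sum_vP_t(v|s)T_t(s'|s,v)=Q(s'|s)$, we have $\mathbb Ee^{\Lambda(m')}=1$.

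Let $b>0$ and $\beta=\Phi-dC-b$. An error requires $\Lambda(m)\le\beta$, or $\Lambda(m')>\beta$ for some $m'\neq m$. The average error is at most

$$
\delta+c\sqrt n/b+Me^{-\beta}. \tag{9}
$$

Fix one constant $c\ge1$ valid in (8) and (9), and choose

$$
\gamma=2\log\frac{4cn}{\varepsilon},\quad b=\frac{4c\sqrt n}{\varepsilon},\quad d=\Big\lceil\frac{\gamma+b}{c_0}\Big\rceil,\quad M=\max\Big\{1,\Big\lfloor\frac{\varepsilon e^\beta}{4}\Big\rfloor\Big\}.
$$

Either $M=1$ and there is no error, or (9) is at most $\varepsilon$. Some fixed table therefore has error at most $\varepsilon$, and its code is $L$-preserving by Theorem 1. Finally, $\log M\ge\beta+\log(\varepsilon/8)\ge\Phi-c_\varepsilon\sqrt n$. ∎

**Proof of the upper bound.** Take any $L$-preserving code with error at most $\varepsilon$, and define

$$
\iota_t=\log\frac{P(s_{t+1}|m,y_t)}{Q(s_{t+1}|s_t)}.
$$

The law of $(u^n,s^{n+1})$ given $m$ has density $\exp(\sum_t\iota_t)$ with respect to $\nu(s_1)\prod_tP_u(u_t)Q(s_{t+1}|s_t)$. Summing over the disjoint decoding regions gives the Verdú–Han bound

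$$
1-\varepsilon\le P\Big(\sum_t\iota_t>\log M-\zeta\Big)+e^{-\zeta},\qquad \zeta>0. \tag{10}
$$

We will prove that

$$
\mathbb E\Big(\sum_t\iota_t-\Phi\Big)^+\le \frac{cn}{\sqrt L}. \tag{11}
$$

The upper bound then follows from Markov's inequality, with $e^{-\zeta}=(1-\varepsilon)/2$.

Call $\tau\in\{0,\dots,n\}$ a *cut* if $\tau\equiv0$ or $\tau\equiv n\pmod L$. Consecutive cuts $\tau'<\tau$ bound a *cell* $\{\tau'+1,\dots,\tau\}$. There are at most $3n/L$ cells, each of length at most $L$. For a positive cut $\tau$, put $x=(\tau-L)^+$ and $W_\tau=\{x+1,\dots,\tau\}$. Each such window is a union of cells, and each cell lies in one or two windows.

For $t\in W_\tau$, let $p_t^\tau$ be the law of $a_t$ given

$$
\mathcal G_t^\tau=\sigma(m,y_t,a_{x+1},\dots,a_{t-1}).
$$

For a cell $J$, define

$$
\iota(J)=\sum_{t\in J}\iota_t,\qquad \chi(J)=\min_{\tau:\,J\subseteq W_\tau}\ \sum_{t\in J}\log\frac{p_t^\tau(a_t)}{\pi(a_t|s_t)}.
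$$

*Step 1: An inequality for each window.* Given $m$, the probability of the realized $(u^\tau,s^{\tau+1},a_{x+1},\dots,a_\tau)$ is

$$
\nu(s_1)\prod_{t\le\tau}P_u(u_t)\prod_{t\le x}P(s_{t+1}|m,y_t)\prod_{t\in W_\tau}p_t^\tau(a_t)T(s_{t+1}|s_t,a_t).
$$

This cannot exceed the probability of the realized window alone. By preservation, the latter is at most $\prod_{t\in W_\tau}\pi(a_t|s_t)T(s_{t+1}|s_t,a_t)$. Taking logarithms gives, almost surely,

$$
\sum_{J\subseteq[1,x]}\iota(J)+\sum_{J\subseteq W_\tau}\chi(J)\le-\log\nu(s_1)-\sum_{t\le\tau}\log P_u(u_t)-\sum_{t\le x}\log Q(s_{t+1}|s_t). \tag{12}
$$

Each cell has the reference law, so Lemma 2 applies to the last sum one cell at a time. The key terms are i.i.d., and $\mathbb E[-\log\nu(s_1)]\le\log|\mathcal S|$. Let $Y_\tau$ be the left side of (12) minus $\tau R_0+xh$. Then

$$
\mathbb EY_\tau^+\le cn/\sqrt L. \tag{13}
$$

*Step 2: An inequality for each cell.* Let $\lambda(t)$ be the right derivative of $\varphi$ at $\kappa(t)$ for $t\le n$, and put $\lambda(t)=0$ for $t>n$. On a cell $J$, the functions $\kappa(t)$ and $\lambda(t)$ have constant values $\kappa_J$ and $\lambda_J$. Take the corresponding $f$ from Lemma 1(d). By Lemma 1(b,c), a fixed finite family of such functions suffices.

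Fix a window $W_\tau\supseteq J$, and write $p_t=p_t^\tau$. Given $\mathcal G_t^\tau$, the next state has law $p_tT_{s_t}$. Define

$$
\xi_t=\log\frac{(p_tT_{s_t})(s_{t+1})}{Q(s_{t+1}|s_t)}-\lambda_J\log\frac{p_t(a_t)}{\pi(a_t|s_t)}-f(s_t,a_t).
$$

Within the window, $\mathcal G_t^\tau$ determines all earlier $\xi_i$. By (5), $\mathbb E[\xi_t|\mathcal G_t^\tau]\le0$. The conditional second moment is bounded, because $z\log^2z$ is bounded on $(0,1]$. Centering and using orthogonality of martingale differences gives $\mathbb E(\sum_{t\in J}\xi_t)^+\le c\sqrt L$.

Next, successive conditioning shows that

$$
\prod_{t\in J}\frac{P(s_{t+1}|m,y_t)}{(p_tT_{s_t})(s_{t+1})}
$$

has expectation at most one. So does the positive part of its logarithm. Finally, preservation and Lemma 2 give

$$
\mathbb E\Big|\sum_{t\in J}f(s_t,a_t)-|J|\big(\varphi(\kappa_J)-\lambda_J\kappa_J\big)\Big|\le c\sqrt L.
$$

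Add these three bounds, and sum over the at most two windows containing $J$. This yields

$$
\mathbb EX_J^+\le c\sqrt L,\qquad X_J=\iota(J)-\lambda_J\chi(J)-|J|\big(\varphi(\kappa_J)-\lambda_J\kappa_J\big). \tag{14}
$$

*Step 3: Weighting the windows.* Put

$$
G_t=\prod_{i\ge0}\big(1-\lambda(t+iL)\big),\qquad \omega_\tau=G_{\tau+1}-G_\tau.
$$

By Lemma 1, $\lambda(t)$ is nonincreasing and lies in $[0,1]$. Thus $G_t\in[0,1]$ is nondecreasing, and it equals one for $t>n$. It follows that $\omega_\tau\ge0$ and $\sum_{\tau\ge1}\omega_\tau\le1$. Since $\lambda$ changes only across cuts, $\omega$ is supported on cuts. For the same reason, $G_{t+L}$ has a constant value $g_J$ on each cell.

For $t\in J$, telescoping gives

$$
\sum_{\tau:\,J\subseteq W_\tau}\omega_\tau=G_{t+L}-G_t=\lambda_Jg_J,\qquad
\sum_{\tau:\,J\subseteq[1,\tau-L]}\omega_\tau=1-g_J.
$$

By (6), we can write

$$
Y_\tau=\sum_{J\subseteq[1,\tau-L]}\big(\iota(J)-|J|\varphi(\kappa_J)\big)+\sum_{J\subseteq W_\tau}\big(\chi(J)-|J|\kappa_J\big).
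$$

In the sum $\sum_Jg_JX_J+\sum_\tau\omega_\tau Y_\tau$, each difference $\chi(J)-|J|\kappa_J$ therefore has coefficient zero. Each difference $\iota(J)-|J|\varphi(\kappa_J)$ has coefficient one. Hence

$$
\sum_t\iota_t-\Phi=\sum_Jg_JX_J+\sum_\tau\omega_\tau Y_\tau. \tag{15}
$$

Now (13) and (14) give (11). ∎

### A.3 Proof of Corollary 1

Letting $\varepsilon$ tend to zero slowly in Theorem 2 shows that $\Phi(n,L)-o(n)$ nats can be sent with vanishing error.

(i) By Lemma 1, $\Phi\ge(n-j_0L)C$, so $C$ is achievable. Conversely, Fano's inequality and nonnegativity of relative entropy give

$$
(1-\varepsilon)\log M-\log2\le I(m;u^n,s^{n+1})\le\sum_t\mathbb E\iota_t\le\sum_t\mathbb E\log\frac{T(s_{t+1}|s_t,a_t)}{Q(s_{t+1}|s_t)}.
$$

Each expectation on the right involves one step, so it has the same value as under $\pi$. By Lemma 2, their sum is at most $nC+c\sqrt n$.

(ii) Here $\Phi/n\to C(\alpha)$. For every fixed $\varepsilon\in(0,1)$, both remainders in Theorem 2 are $O(\sqrt n)$. This gives the capacity and the strong converse.

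(iii) We have $\varphi(\kappa_0)=0$, $\kappa_1=h$, and $\varphi(h)\le\varphi(\kappa_j)\le C$ for $j\ge1$. Concavity and $C>0$ imply $\varphi(h)>0$. For $\alpha\ge1/2$, only $\kappa_0$ and $\kappa_1$ have positive weight in $C(\alpha)$. For every $\alpha<1$, the term $\varphi(\kappa_1)$ has positive weight. The upper bound is thus attained exactly when $\varphi(h)=C$, and Lemma 1(b) applies. ∎

### A.4 Proof of Theorem 3

Put $L=\lceil\alpha n\rceil$.

*Achievability.* We may assume $C(\alpha)>0$. Averaging the mixtures in the proof of Lemma 1(a) over $s$ gives optimizers that do not depend on $s$. Use the free encoder with these optimizers and $d=\lceil n^{2/3}\rceil$. Take $b=n^{2/3}$ and $M=\lfloor e^{\beta-\sqrt n}\rfloor$ in the decoding analysis of Appendix A.2. The rate tends to $C(\alpha)$, and the error averaged over tables tends to zero.

Fix $m$ and $\mathcal T$ with $|\mathcal T|\le L$. We compare the free encoder with an auxiliary one that applies the HRAM rules at times in $\mathcal T$, with $\gamma=\sqrt n$. At other times it follows the free encoder until it retires. Its context is $(a_i,s_{i+1})_{i\in\mathcal T,\,i<t}$. Its reserve is (4), with the second sum taken over $i<t$ outside $\mathcal T$ and the third over $i<t$ in $\mathcal T$. By the proof of Theorem 1, its record on $\mathcal T$ has exactly the reference law.

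For $t\in\mathcal T$, its mean reserve in the free process is at least

$$
tR_0+\sum_{i<t}(h-\varphi(k_i))-\sum_{i\in\mathcal T,\,i<t}\big(h-\varphi(k_i)+k_i\big).
$$

The terms of the last sum are nonnegative and nondecreasing in $i$, and there are at most $L-1$ of them. The sum is therefore largest when the indices immediately precede $t$, so (7) still holds. Averaged over the table, the reserve is a sum of independent bounded terms, so its fluctuation bound holds uniformly in $\mathcal T$. The rejection bound is unchanged, with $\rho$ now a product over $i\in\mathcal T$, $i<t$. Coupling the two encoders gives $\mathbb E\Delta(m,\mathcal T)\le\delta$, where $\delta\to0$ is given by (8).

It remains to find one table that works for all $(m,\mathcal T)$. Group the entries $F_t(m,\cdot)$, $t>d$, by the prefix $z=(s_2,\dots,s_{d+1})$ of their argument. These groups are independent. The first $d$ steps follow $\pi$, so the prefix probabilities $P(z)$ do not depend on the table. Changing the group $z$ changes $\Delta(m,\mathcal T)$ by at most $P(z)$. Moreover, $\sum_zP(z)^2\le q_*^{\,d}$, where $q_*=\max_{s'}Q(s')<1$. McDiarmid's inequality gives

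$$
P\big(\Delta(m,\mathcal T)>\delta+1/n\big)\le\exp\big(-2q_*^{-d}/n^2\big).
$$

There are only $e^{O(n)}$ pairs $(m,\mathcal T)$, so the union of these events has vanishing probability. Some sequence of tables therefore has both vanishing error and vanishing $\max\Delta$.

*Converse.* Let $\delta_n\to0$ be the maximal distance in the statement. We follow the upper bound in Appendix A.2, choosing $f$ independent of $s$. The numbers of cells and windows are now bounded. Preservation was used in two ways.

First, it bounded the probability of a window's record. The set of records whose probability exceeds twice their reference probability has probability at most $2\delta_n$. Hence (12), with $\log2$ added on the right, holds with probability $1-o(1)$.

Second, it controlled the sums of $f(a_t)$ and $\log Q(s_{t+1})$ over each cell. These sums are functions of that cell's record. By Chebyshev's inequality and the total variation bound, they lie within $n^{2/3}$ of their reference means with probability $1-o(1)$.

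The martingale bounds do not use preservation. Thus (15) gives $\sum_t\iota_t\le\Phi+o(n)$ with probability $1-o(1)$, and (10) shows that no rate above $C(\alpha)$ is achievable. ∎

## B Algorithm Pseudocode

**Algorithm 1: HRAM encoder**

```text
Input: message m, public table F, schedule k_1..k_n, threshold γ
retired ← false
for t = 1..n:
    observe s_t and, if there is a key, u_t
    if not retired and k_t > 0 and Z_t < γ:
        retired ← true
    if retired or k_t = 0:
        draw a_t ~ π(·|s_t)
    else:
        draw a_t ~ P_t(· | s_t, F_t(m, u^t, s^t))
        compute p̄ from (m, w_t) and the table
        with probability (1 − π(a_t|s_t) / p̄(a_t))^+:
            retired ← true
            redraw a_t proportionally to (π(·|s_t) − p̄)^+
    execute a_t
```
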